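# The Synchronization Complexity of Parallel Variable Distribution in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In parallel variable distribution, each processor works on its own block of the $n$ variables and on $q$ further "forget–me–not" directions. We determine how many synchronizations such a method needs to minimize a convex function to accuracy $\varepsilon$ when local computation and communication are unrestricted. Each processor may learn the whole objective along its subproblem. Suppose that the blocks are fixed and of equal size, that $\beta=(q+1)/n\le 1/12$, and that $n$ is large compared with a power of $1/\varepsilon$ times the logarithm of the number of processors. Up to constant factors, every randomized method needs $\min\{\varepsilon^{-2},\beta^{-1/3}\varepsilon^{-2/3}\}$ rounds for Lipschitz functions and $\min\{\varepsilon^{-1/2},\beta^{-1/3}\varepsilon^{-1/3}\}$ rounds for smooth functions. With $n^3$ processors both bounds are attained. Thus full knowledge of a fixed block saves no more than a constant factor in the worst case, while the extra directions help beyond explicit thresholds. If the variables may instead be redistributed in each round, in blocks of size $n/p$ for a constant $p\ge2$ and with $\beta\le\varepsilon^3/64$, the two complexities in high dimension with $n^3$ processors are $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$, up to a logarithmic factor. The upper bounds count rounds only and are not computationally efficient.

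## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

where $f$ is convex and the variables are split into $p\ge2$ blocks $I_1,\dots,I_p$ of size $n/p$. In the parallel variable distribution (PVD) algorithm of Ferris and Mangasarian [8], each processor minimizes $f$ over its own block and a few directions in the other blocks, called the forget–me–not term. A synchronization step then combines the results. The hope is that thorough local work will make synchronizations rare. We ask how many synchronizations can be saved by the blocks, and how many by the extra directions.

To make the answer independent of any particular algorithm, we charge only for rounds of the following kind.

**Parallelization:** Each of $N$ processors is assigned a *slice*

$$A=z+\mathbb R^{I}+D. \tag{1.2}$$

Here $z\in\mathbb R^n$, $\mathbb R^I$ is the coordinate subspace of an index set $I$, and $D$ is any linear subspace of dimension at most $q$. The processor learns the germ of $f$ along $A$. That is, two objectives give the same answer exactly when they agree on some open set containing $A$. The answer includes all values, subgradients and existing higher derivatives of $f$ at all points of $A$.

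**Synchronization:** All answers are pooled. The next slices, or after round $T$ the output point, are an arbitrary function of the answers so far and a random seed.

The method has *fixed blocks* if $I$ is always one of $I_1,\dots,I_p$. It has *redistributed blocks* if $I$ may be any set of at most $n/p$ indices. An iteration of unconstrained PVD takes two rounds with fixed blocks and $q=p$. The model also contains block Jacobi and Gauss–Seidel methods, inexact PVD [17], and parallel variable transformation [9] with affine maps of rank at most $q$. Proximal terms, momentum and any rule for choosing directions are allowed. Throughout, we write

$$\beta:=(q+1)/n .$$

**Definition 1.1** ***Problem classes:*** *Among the convex functions on $\mathbb R^n$ with a minimizer in the unit ball, $\mathcal L$ consists of those that are $1$–Lipschitz and $\mathcal S$ of those with a $1$–Lipschitz gradient. A method **solves** a class if, for each $f$ in it, the output $x$ satisfies $f(x)-\min f\le\varepsilon$ with probability at least $1/2$.*

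Other Lipschitz constants and radii follow by scaling. Nonsmooth objectives arise, for example, when inseparable constraints are removed by an exact nondifferentiable penalty. The following two theorems hold for suitable absolute constants $c,C>0$.

**Theorem 1.2** ***Fixed blocks:*** *Let $\varepsilon\le1/C$, $\beta\le1/12$ and $n\ge\varepsilon^{-C}\log(nN)$. Put*

$$T_{\mathcal L}=\min\{\varepsilon^{-2},\ \beta^{-1/3}\varepsilon^{-2/3}\},\qquad T_{\mathcal S}=\min\{\varepsilon^{-1/2},\ \beta^{-1/3}\varepsilon^{-1/3}\}. \tag{1.3}$$

*(i) A method with fixed blocks needs at least $cT_{\mathcal L}$ rounds to solve $\mathcal L$, and at least $cT_{\mathcal S}$ rounds to solve $\mathcal S$.*

*(ii) If $N\ge n^3$, then $CT_{\mathcal L}$ and $CT_{\mathcal S}$ rounds, respectively, suffice.*

The first terms in (1.3) are the iteration counts of the serial subgradient and accelerated gradient methods [13, 14]. The block size does not appear, even though a processor may know $f$ completely along half of the variables. The forget–me–not directions begin to help at $\beta\approx\varepsilon^4$ for $\mathcal L$ and at $\beta\approx\varepsilon^{1/2}$ for $\mathcal S$.

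For nonsmooth problems it matters that the blocks never change.

**Theorem 1.3** ***Redistributed blocks:*** *Let $\varepsilon\le 1/C$.*

*(i) Let $\beta\le\varepsilon^3/64$. A method with redistributed blocks that solves $\mathcal L$ in $T$ rounds has $T+1\ge c\,\varepsilon^{-1}/\log(N/\varepsilon)$. One that solves $\mathcal S$ has $T+1\ge c\,\varepsilon^{-1/2}/\log(N/\varepsilon)$.*

*(ii) If $N\ge n^3$ and $n\ge(p/\varepsilon)^C\log(nN)$, a method with redistributed blocks and $q=0$ solves $\mathcal L$ in $Cp^{3/2}/\varepsilon$ rounds.*

Earlier work on PVD [8, 9, 17, 18] proves convergence and rates for particular algorithms. The closest lower bounds for distributed variables are those of Chen, Luo and Zhang [5], which follow those of Arjevani and Shamir [1] for distributed data. They give $\varepsilon^{-1/2}$ rounds for smooth problems, provided that new iterates lie in prescribed spans. Their hard functions are quadratic, and a single germ determines a quadratic.

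Lower bounds without span assumptions are known for parallel queries at points [2, 3, 6, 12] and for queries that reveal a small ball [4]. They are built on Nemirovski's maximum of a few generic affine functions, and one slice through a large block exposes every piece of that maximum. Our lower bounds need no span assumption and allow unbounded slices of dimension $n/2$.

We borrow the shifted maximum from [12], the use of a shielding "wall" from [3], alternation between two parties from [1], and smoothing of hard instances by infimal convolution from [10]. The secret path in Section 2 is in the spirit of pointer chasing [16]. The upper bounds use randomized smoothing [7] and the $r^{-2/3}$ rate for optimization over balls of radius $r$ [3, 4]. The new ingredients are constructions that stay hidden on entire slices, and ways to simulate such balls from slices.

Section 2 proves Theorem 1.2(i) and derives a limit on parallel speedup. Section 3 proves Theorem 1.2(ii), and Section 4 proves Theorem 1.3. Section 5 contains closing remarks, and three auxiliary lemmas are in the Appendix.

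A word on notation. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(z,r)$ for a closed ball. The vector $g_Z$ agrees with $g$ on the index set $Z$ and is zero elsewhere. The subgradient of least norm is $f'(x)$, and the Moreau envelope is

$$f^\lambda(x):=\min_z\Big\{f(z)+\frac{\|z-x\|^2}{2\lambda}\Big\}.$$

It is convex, has a $1/\lambda$–Lipschitz gradient, and has the same minimum and minimizers as $f$. The absolute constants $c$ and $C$ may change from line to line.

## 2 PVD with Fixed Blocks

Let $X_0$ be the coordinate subspace of the first $\lfloor p/2\rfloor$ blocks and $X_1$ that of the others. We call them *sides*; each has dimension at least $n/3$. The side that does not contain the block of a slice is its *frozen* side. The projection of a slice on its frozen side lies in a linear subspace of dimension at most $q+1$.

The hard function has stages, whose affine pieces take one vector from each side. Any increase that a processor can produce in a late piece by moving its own block will also occur in an earlier piece. To uncover the late piece it would have to move on the frozen side, in a direction it does not yet know.

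Let $T\ge1$, $\beta\le1/12$ and $n\ge CT^{21}\log(nN)$. Set

$$K=64T,\quad \Gamma=K^{-1/2},\quad \delta=\frac{\Gamma}{16K},\quad \eta=K^{-5},\quad \Lambda=8KNn^3,$$

$$\gamma=3\max\{\sqrt\beta,1/K\},\quad s=128\gamma K,\quad \lambda=\frac{\delta}{8(\gamma(s+2)+2)} .$$

Note that $\gamma\le1$ and $s\delta=8\gamma\Gamma$.

There are $M\le\Lambda^{K+2}$ nonempty words of length at most $K+1$ over an alphabet of $\Lambda$ letters. By the assumption on $n$, Lemma A.1 applies with these $M$ and $\eta$ on each side. It gives sets $\mathcal C_i\subset X_i$, $i=0,1$, of $M$ unit vectors, which we call *codewords*. Label the elements of each $\mathcal C_i$ by the words, and define the norm

$$W(z):=\max\{\langle g,z\rangle \mid \|g\|\le1,\ |\langle g,a\rangle|\le K^{-3}\ \ \forall a\in\mathcal C_0\cup\mathcal C_1\}. \tag{2.1}$$

The secret is a uniformly random word $w_1\cdots w_{K+1}$. For $1\le k\le K+1$, let $v_k\in\mathcal C_{k\bmod2}$ be the codeword labeled $w_1\cdots w_k$. Let $S_k$ consist of the codewords in $\mathcal C_{k\bmod 2}$ whose labels begin with $w_1\cdots w_k$. The $v_k$ are distinct, $v_k\in S_k$, and $S_{k+2}\subset S_k$. For $1\le k\le K$ define

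$$\begin{aligned}
h_k(z)&:=\langle v_k,z\rangle+\max_{a\in S_{k+1}}\langle a,z\rangle-k\delta,\\
\omega(z)&:=\max_{a\in\mathcal C_0}\langle a,z\rangle+\max_{a\in\mathcal C_1}\langle a,z\rangle+sW(z)-2\Gamma,\\
f_k&:=\max\{h_1,\dots,h_k,\ \omega,\ -\Gamma/4\},\qquad f:=f_K .
\end{aligned} \tag{2.2}$$

The function $f_k$ depends only on $w_1,\dots,w_{k+1}$. It is a supremum of affine functions with slopes in the compact convex set

$$\mathcal G:=\{g\mid \|g\|\le s+2,\ |\langle g,a\rangle|\le2\ \ \forall a\in\mathcal C_0\cup\mathcal C_1\},$$

so all its subgradients lie in $\mathcal G$.

Put $x^*=-\frac\Gamma2\sum_{k=1}^Kv_k$. By Lemma A.1(i) we have $\|x^*\|\le1$, $\langle a,x^*\rangle\le\Gamma/8$ for every codeword, and $\langle v_k,x^*\rangle\le-3\Gamma/8$ for $k\le K$. Also $sW(x^*)\le s\Gamma/(2K^2)\le\Gamma$. Hence $h_k(x^*)$ and $\omega(x^*)$ are at most $-\Gamma/4$, and

$$\min f=f(x^*)=-\Gamma/4,\qquad f(0)\le0. \tag{2.3}$$

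We first show that a slice cannot move far along a typical codeword of its frozen side without making $W$ large.

**Lemma 2.1** *Let $A$ be a slice with frozen side $X_i$. All but at most $n^3$ codewords $v\in\mathcal C_i$ satisfy*

$$|\langle v,z\rangle|<\gamma W(z)+\delta/4 \tag{2.4}$$

*at every $z\in A-\lambda\mathcal G$.*

**Proof** Let $P$ be an orthogonal projection in $X_i$, of rank at most $q+1$, whose range contains the projection of $A$ on $X_i$. By Lemma A.1(ii), all but $n^3$ codewords $v\in\mathcal C_i$ satisfy

$$t:=\langle v,Pv\rangle\le3\beta+2\eta\le1/3,\qquad |\langle a,Pv\rangle|\le2\eta\quad\forall a\in\mathcal C_i\setminus\{v\}.$$

For such a $v$ put $u=(Pv-tv)/(1-t)$. Then $\langle u,x\rangle=\langle v,x\rangle$ for $x\in A$, and

$$\langle u,v\rangle=0,\qquad \|u\|^2=\frac t{1-t}\le\frac92\beta+3\eta\le\gamma^2 .$$

Every other codeword $a$ has $|\langle u,a\rangle|\le4\eta\le\gamma K^{-3}$. Thus $\pm u/\gamma$ are feasible in (2.1), and $|\langle v,x\rangle|\le\gamma W(x)$ on $A$.

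Now let $z=x-\lambda g$ with $x\in A$ and $g\in\mathcal G$. Since $W$ is $1$–Lipschitz,

$$|\langle v,z\rangle|\le\gamma W(x)+2\lambda\le\gamma W(z)+\lambda(\gamma(s+2)+2)=\gamma W(z)+\delta/8. \qquad\square$$

**Lemma 2.2** *Let $U_k$ be the open set of points $z$ at which (2.4) holds for all $v\in S_k$. For $1\le k<K$:*

*(i) $f=f_k$ on $U_k$.*

*(ii) $f\ge-\Gamma/16$ on $U_k\cap U_{k+1}$.*

**Proof** (i) Let $z\in U_k$ and $j>k$. One of $S_j,S_{j+1}$ is contained in $S_k$ and the other in $S_{k+1}$. Therefore

$$h_j(z)-h_k(z)\le\max_{a\in S_k}\langle a,z\rangle-\langle v_k,z\rangle-\delta\le2\gamma W(z)-\delta/2 .$$

If $\gamma W(z)\le\delta/4$, this gives $h_j(z)\le h_k(z)$. Otherwise $sW(z)\ge2\Gamma$, and then $h_j(z)\le\omega(z)$.

(ii) On this set $\langle v_k+v_{k+1},z\rangle\ge-2\gamma W(z)-\delta/2$. If $\gamma W(z)\le\delta/4$, then $h_k(z)\ge-(k+1)\delta\ge-\Gamma/16$. Otherwise

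$$\omega(z)\ge(s-2\gamma)W(z)-\delta/2-2\Gamma\ge-\delta. \qquad\square$$

**Theorem 2.3** ***Lower bound for fixed blocks:*** *Let $T\ge1$, $\beta\le1/12$ and $n\ge CT^{21}\log(nN)$. For each $T$–round method with fixed blocks there are objectives in $\mathcal L$ and in $\mathcal S$ on which, with probability at least $3/4$, its error is at least*

$$c\min\{T^{-1/2},\beta^{-1/2}T^{-3/2}\}\quad\text{and}\quad c\min\{T^{-2},\beta^{-1}T^{-3}\}, \tag{2.5}$$

*respectively, and is also at least half the error of the point $0$.*

**Proof** We use the objectives $f/(s+2)\in\mathcal L$ and $\lambda f^\lambda\in\mathcal S$, and treat them together. Fix the seed. Consider a simulated run in which round $t\le T$ is answered with $f_{3t-1}$ in place of $f$. Append a round $T+1$ consisting of two slices through the output point, one with each side frozen.

Let $k=3t-2$. The slices of simulated round $t$ depend only on $w_1,\dots,w_{k-1}$. Lemma 2.1 excludes at most $2Nn^3$ codewords for these slices in total. Given those letters, the label of any one codeword begins with $w_1\cdots w_k$ with probability at most $1/\Lambda$. Hence, with probability at least

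$$1-2(T+1)Nn^3/\Lambda\ge3/4,$$

there is no round $t$ in which an excluded codeword lies in $S_k\cup S_{k+1}$. Assume this event.

For a slice $A$ of round $t\le T$, choose $j\in\{k,k+1\}$ so that $S_j$ lies on its frozen side. Then $A-\lambda\mathcal G\subset U_j$. Since $f_j\le f_{k+1}\le f$, Lemma 2.2(i) gives $f=f_{k+1}=f_{3t-1}$ on $U_j$. By Lemma A.2(i), the simulated answer is the true one. Induction on $t$ shows that the true and simulated runs coincide.

For $k=3T+1$, the two appended slices show that the output $x$ satisfies $x-\lambda\mathcal G\subset U_k\cap U_{k+1}$. By Lemmas 2.2(ii) and A.2(ii), both $f(x)$ and $f^\lambda(x)$ are at least $-\Gamma/16$. In view of (2.3), the errors on the two objectives are at least

$$\frac{\Gamma}{8(s+2)}\quad\text{and}\quad\frac{\lambda\Gamma}{8},$$

and the errors of $0$ are at most twice these numbers. Now $s=384\max\{K\sqrt\beta,1\}$ and $\lambda\ge cK^{-3/2}/(1+\beta K)$, which gives (2.5).

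Finally, averaging over the seed yields a single word for which these conclusions hold with probability at least $3/4$. □

Theorem 1.2(i) follows. If $T\le\varepsilon^{-2}$, the hypothesis on $n$ in Theorem 2.3 holds, and we solve (2.5) for $T$. For larger $T$ there is nothing to prove.

The linear rate in [8, Theorem 2.2] deteriorates as $p$ grows. Some such loss is unavoidable. Say that $f$ has *block condition number* at most $\kappa$ if, for some $\mu>0$, it is $\mu$–strongly convex and each block of its gradient is $\kappa\mu$–Lipschitz in the variables of that block.

**Corollary 2.4** ***Limit on speedup:*** *Let $p$ be even, $\kappa\ge2$, $1\le T\le c\sqrt{p\kappa}$, $\beta\le1/(6pT)$ and $n\ge CpT^{21}\log(nN)$. For each $T$–round method with fixed blocks there is an $f$ with block condition number at most $\kappa$ for which the output satisfies*

$$f(x)-\min f\ge\tfrac14\,(f(0)-\min f)$$

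*with probability at least $3/4$.*

**Proof** Write $x_l$ for block $l$ of $x$, and let

$$Vx=\sqrt{2/p}\,\Big(\sum_{l\le p/2}x_l,\ \sum_{l>p/2}x_l\Big)\in\mathbb R^{2n/p}.$$

For $h\in\mathcal S$ on $\mathbb R^{2n/p}$ and $\mu=1/(\kappa-1)$, put $f(x)=\frac p2h(Vx)+\frac\mu2\|x\|^2$. Its block Lipschitz constants are at most $1+\mu=\kappa\mu$.

The map $V$ sends slices to slices for two blocks, and the germ of $h$ along $VA$ determines that of $f$ along $A$. Apply Theorem 2.3 with $p\beta/2\le1/(12T)$ in place of $\beta$. For some $h$, with probability at least $3/4$, the error $e=h(Vx)-\min h$ is at least $c'/T^2$ and at least $(h(0)-\min h)/2$. Here $c'>0$ is absolute.

Since $V$ has orthonormal rows, $0\le\min f-\frac p2\min h\le\mu/2$. For small enough $c$ we obtain $f(x)-\min f\ge pe/2-\mu/2\ge pe/4$, whereas $f(0)-\min f\le pe$. □

One processor reduces the expected error by any constant factor with $O(p\sqrt\kappa)$ block gradients [15]. In the regime of the corollary, if a round costs at least as much as one block gradient, this worst-case cost can therefore be improved only by a factor $O(\sqrt p)$.

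## 3 PVD with Random Directions

Both of our upper bounds use the following scheme. It is a variant of ball acceleration [3, 4] in which the surrogate objective may change during the run. The index set $B$ is needed only in Section 4.

**Theorem 3.1** ***Descend–or–Cut Algorithm:*** *Let $f$ be convex with a minimizer $x^*$ in the unit ball. Let $\Delta>0$, $\tau\ge0$, $0<\theta\le1$ and $r=\theta^{3/2}$. For each $B\subseteq\{1,\dots,n\}$ let $F_B$ be convex with $f\le F_B\le f+\Delta$. Start with $v=0$, $B=\emptyset$ and a point $y$ with $\|y\|\le2$ and $f(y)\le\min f+8\Delta$. In each round put $z=(1-\theta)y+\theta v$ and proceed as follows.*

**Parallelization:** *Obtain a number $\hat F$ and a convex function $\psi\colon\mathbb R^n\to\mathbb R$ such that:*

*(a) $|\hat F-F_B(y)|\le\theta\Delta/4$, and $\psi\le F_B+\theta\Delta/4$ on $\mathbb B(z,2)$.*

*(b) From any $x\in\mathbb B(z,r)$ one can compute $y^+\in\mathbb B(z,r)$ and $B^+\supseteq B$ with*

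$$F_{B^+}(y^+)+\tau|B^+\setminus B|\le\psi(x)+\theta\Delta/2 .$$

**Synchronization:** *Let $Q=\{x\mid\psi(x)\le\hat F-2\theta\Delta\}$. If $Q$ contains a point $x\in\mathbb B(z,r)$, replace $(y,B)$ by $(y^+,B^+)$ (a **descent**). Otherwise choose a unit vector $u$ with $\langle u,z-x\rangle\ge r$ for all $x\in Q$, and replace $v$ by the projection of $v-\sqrt\theta\,u$ on the unit ball (a **cut**).*

**Convergence:** *At all times $\|y\|\le2$ and $\tau|B|\le9\Delta$. After $\lfloor10/\theta\rfloor+1$ rounds, $f(y)\le\min f+4\Delta$.*

**Proof** The vector $u$ exists by separation of convex sets. The bound on $\|y\|$ persists because $\|y^+\|\le2(1-\theta)+\theta+r\le2$.

The quantity $F_B(y)+\tau|B|-\min f$ starts at no more than $9\Delta$ and is always at least $\tau|B|$. By (a) and (b), each descent lowers it by at least $\theta\Delta$. So $\tau|B|\le9\Delta$, there are at most $9/\theta$ descents, and $F_B(y)$ never increases.

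Consider a cut made while $F_B(y)>\min f+4\Delta$, and let $z^*=(1-\theta)y+\theta x^*\in\mathbb B(z,2)$. By convexity, $F_B(z^*)\le F_B(y)-3\theta\Delta$, so (a) gives $z^*\in Q$. Since $z-z^*=\theta(v-x^*)$, we get

$$\langle u,v-x^*\rangle\ge r/\theta=\sqrt\theta .$$

The cut therefore lowers $\|v-x^*\|^2$ by at least $\theta$. This can happen at most $1/\theta$ times. Hence at most $10/\theta$ rounds begin with $F_B(y)>\min f+4\Delta$. □

Both classes have $f(0)-\min f\le1$. We may thus start at $y=0$ and run the algorithm in phases with $\Delta=1/8,1/16,\dots$, ending with the first phase in which $4\Delta\le\varepsilon$. It remains to implement (a) and (b) in one round. The key is that a single random subspace contains a sample from each of many shifted distributions.

**Lemma 3.2** *Let $q\ge2$, let $D$ be a uniformly random subspace of dimension $q<n$, and let $\xi$ be uniform on the unit sphere. Given $D$, $R>0$ and a fixed $e$ with $\|e\|\le R\sqrt\beta/8$, one can generate a vector that has the law of $e+R\xi$ and lies in $D$ with probability at least $1-C\exp(-cq)$.*

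**Proof** Let $\hat e=e/\|e\|$, or any fixed unit vector if $e=0$. Draw $w=e+R\xi$ independently of $D$. Choose $\tilde w$ uniformly from the sphere

$$\{u\in D\mid\|u\|=\|w\|,\ \langle u,\hat e\rangle=\langle w,\hat e\rangle\}$$

if it is nonempty, and put $\tilde w=w$ otherwise. The laws of $w$ and $\tilde w$ are invariant under the orthogonal maps that fix $\hat e$. The two vectors have the same norm and the same component along $\hat e$. Hence they have the same law.

Let $P$ be the projection on $D$. The sphere is nonempty if $|\langle w,\hat e\rangle|\le\|w\|\,\|P\hat e\|$. Since $\|w\|\ge R/2$, this holds whenever $|\langle\xi,\hat e\rangle|\le\sqrt\beta/8$ and $\|P\hat e\|\ge\sqrt\beta/2$. By concentration on the sphere [11], each of these conditions fails with probability at most $C\exp(-cq)$. □

**Proof of Theorem 1.2(ii)** The subgradient and accelerated gradient methods attain the first terms in (1.3). We may therefore assume $\beta\ge\varepsilon^4$ and aim for the second terms.

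In the phase with parameter $\Delta$, let $R=\Delta$ for $\mathcal L$ and $R=\sqrt\Delta$ for $\mathcal S$. Put

$$F(x)=\mathbb E f(x+R\xi),\qquad G(x)=\mathbb E f'(x+R\xi)\in\partial F(x).$$

Then $F$ is convex and $f\le F\le f+\Delta$. Apply Theorem 3.1 with $F_B=F$, $\tau=0$ and $r=R\sqrt\beta/8$. All sample points below have norm at most $4$, and $\|f'\|\le5$ there.

Let $\eta=c\theta\Delta$, which is at least a constant times $\varepsilon^4$. Take an $\eta$–net of $\mathbb B(z,r)$ with at most $(3/\eta)^n$ points. Give half of the processors slices containing $z+D$, for independent uniform subspaces $D$.

For each net point $x$ and each such slice, Lemma 3.2 produces a sample with the law of $x+R\xi$. Record $(f,f')$ at the sample if it lies in $z+D$, and at $z$ otherwise. The resulting bias is at most $C\exp(-cq)\le\eta$, because $q+1\ge\varepsilon^4n$. By Lemma A.3, with probability at least $1-\exp(-n)$ we obtain estimates $\tilde F(x)$ and $\tilde G(x)$ with error at most $2\eta$ at all net points. The other processors estimate $F(y)$ in the same way, which gives $\hat F$.

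Let $\psi$ be the maximum over the net of the affine functions $\tilde F(x)+\langle\tilde G(x),\cdot-x\rangle$. Then $\psi\le F+C\eta$ on $\mathbb B(z,2)$ and $\psi\ge F-C\eta$ on $\mathbb B(z,r)$. So (a) and (b) hold with $y^+=x$ and $B^+=B$.

A phase takes $O((R\sqrt\beta)^{-2/3})$ rounds. These numbers grow geometrically from phase to phase. Their sum is $O(\beta^{-1/3}\varepsilon^{-2/3})$ for $\mathcal L$ and $O(\beta^{-1/3}\varepsilon^{-1/3})$ for $\mathcal S$. By the assumption on $n$, the probability that any round fails is below $1/2$. □

## 4 PVD with Redistributed Blocks

Random coordinate blocks can simulate a shift of a noisy point, provided that no coordinate of the shift is large. We handle the large coordinates with a surrogate that includes extra noise chosen by an adversary. Removing that noise from a coordinate gains, up to a quadratic penalty, as much as moving the coordinate would have gained. The coordinate then joins a set $B$ that is included in every block for the rest of the phase.

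Let $f\in\mathcal L$ and $\Delta\le1/8$. Set

$$\alpha=\frac1{8p},\quad\sigma=\frac{\Delta}{\sqrt{8n}},\quad b=\alpha\sigma,\quad\lambda=\frac{\alpha^3\Delta}{36},\quad\tau=\frac{b^2}{2\lambda}=\frac{9\Delta}{4\alpha n},\quad\theta=\frac{\sqrt{\lambda\Delta}}2 .$$

Let $\xi$ now have independent coordinates with the Laplace density $\pi(t)=\exp(-|t|/\sigma)/(2\sigma)$. Let $\chi$ be a diagonal matrix, independent of $\xi$, whose independent diagonal entries are $1/\alpha$ with probability $\alpha$ and $0$ otherwise. Define

$$Y(x,e)=x+\xi+\chi e,\qquad\varphi(x,e)=\mathbb Ef(Y(x,e)),\qquad g(x,e)=\mathbb Ef'(Y(x,e)),$$

$$F_B(x)=\max_{e:\ e_B=0}\Big\{\varphi(x,e)-\frac{\|e\|^2}{2\lambda}\Big\}. \tag{4.1}$$

The function $\varphi$ is convex, $1$–Lipschitz in $x$, and $\alpha^{-1/2}$–Lipschitz in $e$. So $F_B$ is convex, and the maximum is attained with $\|e\|\le2\lambda/\sqrt\alpha\le1$. Jensen's inequality and $\mathbb E\|\xi\|\le\Delta/2$ give

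$$f\le F_B\le f+\Delta/2+\lambda/(2\alpha)\le f+\Delta .$$

Given $z$ and $B$, call $(x,e)$ *admissible* if $\|x-z\|\le1$, $\|e\|\le1$, $e_B=0$, and $|x_i-z_i|\le b$ for all $i\notin B$.

**Lemma 4.1** *Let $S$ contain each index independently with probability $2\alpha$, independently of $\xi$. For every fixed admissible pair $(x,e)$, one can generate a point of $z+\xi+\mathbb R^{B\cup S}$ that has the law of $Y(x,e)$.*

**Proof** The coordinates of $Y(x,e)$ are independent. For $i\notin B$, the density of coordinate $i$ is at least

$$(1-\alpha)\pi(t-x_i)\ge(1-\alpha)\exp(-\alpha)\,\pi(t-z_i)\ge(1-2\alpha)\pi(t-z_i).$$

Its law is therefore a mixture of the law of $z_i+\xi_i$, with weight $1-2\alpha$, and a known law $\nu_i$. Keep the value $z_i+\xi_i$ for $i\notin B\cup S$. Draw coordinate $i$ from $\nu_i$ for $i\in S\setminus B$, and from its target law for $i\in B$. □

**Lemma 4.2** *Let $e_B=0$, $g=g(x,e)$ and $Z=\{i\notin B\mid e_i=0\}$. Then for all $u\in\mathbb R^n$,*

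$$\ell_{x,e}(u):=\varphi(x,e)-\frac{\|e\|^2}{2\lambda}+\langle g,u-x\rangle+\frac\lambda2\|g_Z\|^2\le F_B(u). \tag{4.2}$$

**Proof** Put $e'=\lambda g_Z$ and $Y=Y(x,e)$. The subgradient inequality gives

$$f(Y(u,e+e'))\ge f(Y)+\langle f'(Y),u-x+\chi e'\rangle .$$

The entries of $\chi$ indexed by $Z$ are independent of $Y$ and have mean $1$. Taking expectations,

$$\varphi(u,e+e')\ge\varphi(x,e)+\langle g,u-x\rangle+\lambda\|g_Z\|^2.$$

Now use $e+e'$ in (4.1), noting that $\|e+e'\|^2=\|e\|^2+\lambda^2\|g_Z\|^2$. □

**Proof of Theorem 1.3(ii)** We apply Theorem 3.1 with the parameters above. It guarantees $|B|\le9\Delta/\tau=n/(2p)$.

Give half of the processors independent copies of the slice in Lemma 4.1. By Chernoff's bound, $|S|\le n/(2p)$ except with probability $\exp(-n/(12p))$. By the assumption on $n$, with probability at least $3/4$ this bound on $|S|$ holds for every slice of the run. The method stops if it would ever need a block larger than $n/p$.

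Let $\eta=c\theta\Delta\sqrt\alpha$. Consider the admissible pairs for which $x-z$ and $e$ lie in $(\eta/\sqrt n)\mathbb Z^n$. There are at most $(3\sqrt n/\eta)^{2n}$ such grid pairs. The variable $f(Y(x,e))$ has variance $O(p)$, and $\|f'\|\le1$. By Lemmas 4.1 and A.3, we can estimate $\varphi$ and $g$ within $\eta$ at all grid pairs, with probability at least $1-\exp(-n)$.

Let $\psi$ be the maximum of the functions $\ell_{x,e}$ over the grid pairs, computed from these estimates. Each is in error by at most $C\eta$ on $\mathbb B(z,2)$. So Lemma 4.2 gives the second part of (a). The other processors repeat the sampling with $y$ in place of $z$. Maximizing the estimate of (4.1) at $y$ over the grid gives $\hat F$ with error at most $C\eta/\sqrt\alpha$. This proves (a).

To verify (b), let $x\in\mathbb B(z,r)$ and put

$$H=\{i\notin B\mid|x_i-z_i|>b\},\qquad d=(x-z)_H,\qquad y^+=x-d,\qquad B^+=B\cup H .$$

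Then $y^+\in\mathbb B(z,r)$. Let $e$ attain the maximum that defines $F_{B^+}(y^+)$. The pair $(y^+,e)$ is admissible and $e_H=0$. Round the coordinates of $y^+-z$ and $e$ toward zero to get a grid pair $(\bar y,\bar e)$. The set $Z$ of this pair contains $H$. With $g=g(\bar y,\bar e)$ we obtain

$$\begin{aligned}
\ell_{\bar y,\bar e}(x)&\ge F_{B^+}(y^+)-\frac{C\eta}{\sqrt\alpha}+\langle g,d\rangle+\frac\lambda2\|g_H\|^2\\
&\ge F_{B^+}(y^+)-\frac{C\eta}{\sqrt\alpha}-\frac{\|d\|^2}{2\lambda}.
\end{aligned}$$

Moreover $\tau|H|\le\|d\|^2/(2\lambda)$, and $\|d\|^2/\lambda\le\theta^3/\lambda=\theta\Delta/4$. Hence

$$F_{B^+}(y^+)+\tau|H|\le\psi(x)+\frac{\theta\Delta}4+\frac{C\eta}{\sqrt\alpha}\le\psi(x)+\frac{\theta\Delta}2 .$$

This is (b). A phase takes $O(1/\theta)=O(p^{3/2}/\Delta)$ rounds, and the total is $O(p^{3/2}/\varepsilon)$. All estimates are accurate with probability at least $3/4$, so the method succeeds with probability at least $1/2$. □

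For the lower bound there are no longer two fixed sides. We let each stage imitate every later stage, at the price of a larger Lipschitz constant.

**Theorem 4.3** ***Lower bound for redistributed blocks:*** *Let $m=\lceil\log_{4/3}(4N(T+1))\rceil$, $K=m(T+1)$ and $\beta\le(16K)^{-3}$. For each $T$–round method with redistributed blocks there are objectives in $\mathcal L$ and in $\mathcal S$ on which, with probability at least $3/4$, its error is at least $1/(4K)$ and $1/(64K^2)$, respectively.*

**Proof** In this proof put $\Gamma=K^{-1/2}$, $\delta=\Gamma/(4K)$ and $\lambda=\delta/8$. Draw indices $i_1,\dots,i_K$ independently and uniformly. Write $z(J)=\sum_{i\in J}z_i$, and define

$$\begin{aligned}
h_k(z)&:=\max\{z(J)\mid i_k\in J,\ |J|\le K-k+1\}-k\delta,\\
\omega(z)&:=\max\{z(J)\mid 0\le|J|\le K\}+\|z\|-2,\\
f_k&:=\max\{h_1,\dots,h_k,\ \omega,\ -\Gamma\},\qquad f:=f_K .
\end{aligned}$$

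All subgradients of these functions lie in $\mathcal G=\{g\mid\|g\|\le\sqrt K+1,\ \|g\|_\infty\le2\}$. The point with entries $-\Gamma$ at $i_1,\dots,i_K$ and $0$ elsewhere lies in the unit ball and attains $\min f=-\Gamma$.

Let $U_i=\{z\mid|z_i|<\delta\|z\|/8+\delta/2\}$. We claim that

$$f=f_k\ge-\Gamma/2\quad\text{on }U_{i_k}. \tag{4.3}$$

If $\|z\|\ge2$, then $\omega(z)$ is nonnegative and dominates every $h_j(z)$. Otherwise $z_{i_k}>-\delta$. For $j>k$, adding $i_k$ to a set $J$ allowed in $h_j$ gives a set allowed in $h_k$, and lowers $z(J)$ by at most $\delta$. Hence $h_j(z)\le h_k(z)$. Also $h_k(z)\ge-(K+1)\delta\ge-\Gamma/2$. This proves (4.3).

Consider a slice $A$ with block $I$. Its projection on the coordinates outside $I$ lies in the range of an orthogonal projection $P$ of rank at most $q+1$. Call $i$ *good* if $i\notin I$ and $P_{ii}\le\delta^2/64$. The number of other indices is at most $n/2+64(q+1)/\delta^2\le3n/4$.

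For good $i$ we have $|x_i|\le\delta\|x\|/8$ on $A$. If $z=x-\lambda g$ with $x\in A$ and $g\in\mathcal G$, it follows that $|z_i|\le\delta(\|z\|+1)/8+\delta/4$. Thus $A-\lambda\mathcal G\subset U_i$.

We now argue as in Theorem 2.3, with the objectives $f/(\sqrt K+1)$ and $\lambda f^\lambda$. Fix the seed, answer round $t$ with $f_{tm}$ in place of $f$, and append one slice through the output as round $T+1$. The slices of round $t$ are independent of $i_{(t-1)m+1},\dots,i_{tm}$. With probability at least $1-N(T+1)(3/4)^m\ge3/4$, every slice has a good index among the $m$ indices of its round.

On this event, (4.3) and Lemma A.2 show that all simulated answers are true, and that $f$ and $f^\lambda$ are at least $-\Gamma/2$ at the output. The two errors are then at least

$$\frac{\Gamma}{2(\sqrt K+1)}\ge\frac1{4K}\quad\text{and}\quad\frac{\lambda\Gamma}2=\frac1{64K^2}.$$

Averaging over the seed completes the proof. □

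If $K<1/(4\varepsilon)$, then $\beta\le\varepsilon^3/64$ implies the hypothesis of Theorem 4.3. So solving $\mathcal L$ requires $K\ge1/(4\varepsilon)$, and solving $\mathcal S$ requires $K\ge1/(8\sqrt\varepsilon)$. Since $m=O(\log(N/\varepsilon))$ whenever $T\le1/\varepsilon$, Theorem 1.3(i) follows.

## 5 Conclusion

We have separated the contributions of the two parts of a PVD subproblem to the worst-case number of synchronizations in high dimension. Unlimited work on a fixed block saves at most a constant factor. Given enough processors, the forget–me–not directions save the amount shown in (1.3). Redistributing the variables reduces the count for nonsmooth problems from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ for constant $p$, but with few extra directions it saves at most a logarithmic factor for smooth ones.

The lower bounds remain valid under any further restriction on computation or communication. The new upper bounds use $n^3$ processors and exponentially large nets, so they are not practical algorithms. We do not know whether they can be attained with $p$ processors or with messages of polynomial size. We have also made no attempt to optimize the required dimension.

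## A Appendix

The following three facts were used above.

**Lemma A.1** ***Codebook Lemma:*** *Let $0<\eta<1/2$, $M\ge2$ and $d\ge C\eta^{-4}\log(M/\eta)$. There is a set $\mathcal C$ of $M$ unit vectors in $\mathbb R^d$ such that:*

*(i) $|\langle a,a'\rangle|\le\eta^2/2$ for distinct $a,a'\in\mathcal C$.*

*(ii) For every orthogonal projection $P$, all but at most $d^3$ vectors $v\in\mathcal C$ satisfy*

$$\langle v,Pv\rangle\le\frac{\operatorname{rank}P}d+2\eta\quad\text{and}\quad|\langle a,Pv\rangle|\le2\eta\quad\forall a\in\mathcal C\setminus\{v\}.$$

**Proof** Draw $a_1,\dots,a_M$ independently and uniformly from the unit sphere. A $1$–Lipschitz function on the sphere deviates from its mean by more than $t$ with probability at most $2\exp(-cdt^2)$ [11]. Hence (i) fails with probability less than $1/4$.

By the usual volume bound, the orthogonal projections have an $\eta$–net in the operator norm consisting of at most $(3/\eta)^{d^2}$ projections. For $P'$ in the net, call $a_j$ *exceptional* if $\langle a_j,P'a_j\rangle>\operatorname{rank}P'/d+\eta$, or if $|\langle a_i,P'a_j\rangle|>\eta$ for some $i<j$.

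Given $a_1,\dots,a_{j-1}$, the vector $a_j$ is exceptional with probability at most $2M\exp(-cd\eta^2)$. So the probability that some $P'$ has $d^2$ or more exceptional vectors is at most

$$\big(6\eta^{-1}M^2\exp(-cd\eta^2)\big)^{d^2}<1/4 .$$

Fix a choice for which neither failure occurs.

Suppose that $\|w\|\le1$ and that $m\ge1$ vectors of $\mathcal C$ satisfy $|\langle a,w\rangle|>\eta$. Summing them with the appropriate signs and using (i) gives $m^2\eta^2<m+m^2\eta^2/2$. Thus $m<2/\eta^2$.

Given $P$, choose $P'$ in the net within distance $\eta$. The two have the same rank. Discard every exceptional $a_j$, and every $v$ with $|\langle v,P'a_j\rangle|>\eta$ for some exceptional $a_j$. This removes at most $d^2(1+2/\eta^2)\le d^3$ vectors. If $|\langle a,P'v\rangle|>\eta$ for distinct $a$ and $v$, then the later of the two is exceptional, so $v$ has been discarded. Each remaining $v$ therefore satisfies (ii) for $P'$ with $\eta$ in place of $2\eta$, and hence satisfies (ii) for $P$. □

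**Lemma A.2** ***Locality Lemma:*** *Let $f$ and $\tilde f$ be convex on $\mathbb R^n$, with all subgradients in a set $\mathcal G$ that contains $0$. Let $A\subseteq\mathbb R^n$, and let $U$ be an open set containing $A-\lambda\mathcal G$.*

*(i) If $f=\tilde f$ on $U$, then $f=\tilde f$ and $f^\lambda=\tilde f^\lambda$ on a neighborhood of $A$.*

*(ii) If $f\ge t$ on $U$, then $f\ge f^\lambda\ge t$ on $A$.*

**Proof** The minimizer $z(x)$ in the definition of $f^\lambda(x)$ is continuous in $x$ and equals $x-\lambda g$ for some $g\in\partial f(z(x))$. So $\{x\mid z(x)\in U\}$ is an open set containing $A$. Part (ii) follows from $f^\lambda(x)\ge f(z(x))$.

In case (i), for $x$ in this open set, $z(x)$ is a local minimizer in the definition of $\tilde f^\lambda(x)$. By convexity it is a global one, so the envelopes agree at $x$. Finally, $A\subset U$ because $0\in\mathcal G$. □

**Lemma A.3** ***Estimation Lemma:*** *Let $0<\eta<1/2$ and $V\ge1$. Consider at most $(3n/\eta)^{2n}$ random vectors in $\mathbb R^{n+1}$, each coordinate having variance at most $V$. Suppose that each vector is sampled independently at least $CVn^2\eta^{-2}\log(n/\eta)$ times. Samples of different vectors may be dependent. Then, with probability at least $1-\exp(-n)$, all the means can be estimated within $\eta$ in norm.*

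**Proof** We use the median of means [13] in each coordinate. Split the samples into $k$ groups of size $\lceil4V(n+1)/\eta^2\rceil$. By Chebyshev's inequality, a group mean is within $\eta/\sqrt{n+1}$ of the true mean with probability at least $3/4$. By Hoeffding's inequality, the median of the group means fails to be this close with probability at most $\exp(-k/8)$. Take $k$ to be a large multiple of $n\log(n/\eta)$, and sum over all coordinates and vectors. □

## References

[1] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems 28*, 2015.

[2] E. Balkanski and Y. Singer. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880, 2018.

[3] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

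[4] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[5] Z. Chen, L. Luo, and Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

[6] J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903, 2018.

[7] J.C. Duchi, P.L. Bartlett, and M.J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22:674–701, 2012.

[8] M.C. Ferris and O.L. Mangasarian. Parallel variable distribution. Computer Sciences Technical Report 1175, University of Wisconsin, 1993. Also *SIAM Journal on Optimization*, 4:815–832, 1994.

[9] M. Fukushima. Parallel variable transformation in unconstrained optimization. *SIAM Journal on Optimization*, 8:658–672, 1998.

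[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[11] M. Ledoux. *The Concentration of Measure Phenomenon.* American Mathematical Society, 2001.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10:451–463, 1994.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[15] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22:341–362, 2012.

[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22:211–219, 1993.

[17] M.V. Solodov. New inexact parallel variable distribution algorithms. *Computational Optimization and Applications*, 7:165–182, 1997.

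[18] M.V. Solodov. On the convergence of constrained parallel variable distribution algorithms. *SIAM Journal on Optimization*, 8:187–196, 1998.
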